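# The Minimax Redundancy of Fixed-Rate Universal Lossy Coding over All Densities on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract:** Silva and Derpich bounded the redundancy of fixed-rate universal lossy coding uniformly over $L_1$-totally bounded classes of densities. We study how far such uniform bounds can be improved, for memoryless sources on $[0,1]^d$, distortion $|x-y|^p$ and any fixed rate $R>0$. Over all densities, the minimax excess over Shannon's distortion-rate function has exact order $n^{-p/d}(\log n)^{p/d-1}$ if $d\ge 2p$, and $1/(\sqrt n\log n)$ if $d<2p$. The first expression is also the exact order of the minimax excess over the best code of the same length $n$, provided that $p$ is an even integer below $d$ or that $p<(\sqrt{17}-1)d/4$. For even $p\le d$, we also consider classes with Kolmogorov entropy at most $\epsilon^{-\alpha}$. For the worst such class, which may depend on $n$, the latter excess is $n^{-(1+\alpha p/d)/(1+\alpha)}$ up to logarithmic factors. The skeleton estimator gives $n^{-1/(2+\alpha)}$.

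**Keywords:** fixed-rate lossy source coding; minimax redundancy; finite-block universality; type covering; Kolmogorov entropy

## 1. Introduction

Universal coding at a fixed rate goes back to Ziv [1]. Neuhoff, Gray and Davisson [2] distinguished weakly minimax codes, whose distortion approaches the optimum for each source, from strongly minimax codes, for which the convergence is uniform over a class.

Most known convergence rates are of the first kind. For a known source satisfying regularity conditions, the redundancy has order $\log n/n$ [3–5]. The same order is attainable for unknown finite-alphabet sources [6,7] and for smooth finite-dimensional families of codes [8]. For an unknown bounded real source under squared error, Linder, Lugosi and Zeger obtained $O(\sqrt{\log n/n})$ [6], improving on their earlier work [9].

Uniform rates can be quite different. For variable-rate codes that meet a distortion constraint almost surely on a finite alphabet, Mahmood and Wagner [10] proved that the minimax redundancy is $n^{-1/2}$ up to logarithmic factors.

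For continuous alphabets, Raginsky [11] combined fixed-rate coding with identification of a parametric source. Silva and Derpich [12] proved that the joint objective is uniformly achievable exactly for $L_1$-totally bounded classes. Using Yatracos' skeleton estimator [13], they bounded the distortion redundancy in terms of the Kolmogorov entropy of the class. Their benchmark is the best $n$-block code for the true source. They point out that passing to Shannon's function requires a uniform convergence that their analysis does not supply.

This suggests three questions. How fast is that uniform convergence? What uniform redundancy is possible without total boundedness, where uniform identification is impossible? And what is the best bound that depends on the class only through its entropy?

### Contributions of This Work

We treat powers of the Euclidean distance on $[0,1]^d$. Proposition 2 and Theorem 1 answer the first two questions up to constant factors, for every dimension, power and positive rate. Theorem 2 gives the exact order for the finite-block criterion of [12], in a range of powers that includes squared error for $d\ge3$ and absolute error for $d\ge2$. Theorem 3 answers the third question up to logarithms for even $p\le d$.

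For scalar squared error, Theorem 1 replaces the rate $\sqrt{\log n/n}$ of [6] by the uniform and optimal rate $1/(\sqrt n\log n)$. For $d\ge5$, it shows that $\sqrt{\log n/n}$ cannot be achieved uniformly. We are not aware of earlier matching bounds for these problems.

Several tools come from earlier work.

- The comparison with the empirical distortion-rate function follows [7,10]. Our $1/(\sqrt n\log n)$ example is the zero-distortion counterpart of the zero-rate example in [10].
- The sample-path converse is Kontoyiannis' argument [14]. Mixture codebooks appear in [15,16].
- Moment matching for mixtures is taken from [17,18], and adaptive dyadic partitions from [19].
- Lower bounds built on many close pairs of points appear in quantizer design [20].

The main new step is a covering theorem for individual sequences that is uniform over all slopes of the distortion-rate function.

Section 2 fixes notation, and Section 3 states the covering theorem. Sections 4 and 5 contain the minimax results, which Sections 6 and 7 summarize and discuss. The proofs are in Section 8.

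## 2. Preliminaries

### 2.1. Basic Definitions

The source and reproduction alphabets are $\mathbb X=[0,1]^d$. The distortion is $\rho(x,y)=|x-y|^p$, with $p>0$ and $|\cdot|$ the Euclidean norm. Its maximum is $\bar\rho=d^{p/2}$. Logarithms are natural, and the rate $R>0$ is fixed.

Positive constants $c,C$ depend only on $d,p,R$ and the other fixed parameters of a statement. We write $\asymp$ for equality up to such constants. Throughout, $n$ is sufficiently large.

Let $\mathcal P(\mathbb X)$ be the set of probability measures on $\mathbb X$, and $\mathcal{AC}(\mathbb X)$ the subset with Lebesgue densities. The empirical measure of a sample $X^n\sim\mu^n$ is $\hat\mu$. We write $\mu f=\int f\,d\mu$, $\mathrm{KL}$ for relative entropy, and $V$ for total variation distance.

The Kolmogorov entropy $K_{\mathcal F}(\epsilon)$ is the logarithm of the least number of open $V$-balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$. The Yatracos class of $\mathcal F$ consists of the sets $\{f>f'\}$ for distinct densities $f,f'$ in $\mathcal F$.

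### 2.2. Two Minimax Redundancies

A codebook of rate $r$ is a nonempty set $\mathcal C\subset\mathbb X^n$ with $|\mathcal C|\le e^{nr}$. Put

$$\rho_n(x^n,\mathcal C)=\min_{y^n\in\mathcal C}\frac1n\sum_{i=1}^n\rho(x_i,y_i),\qquad D_\mu(\mathcal C)=\mathbb E\,\rho_n(X^n,\mathcal C).$$

Let $D^n_\mu(R)$ be the infimum of $D_\mu(\mathcal C)$ over codebooks of rate $R$. Shannon's function is

$$D_\mu(R)=\inf_nD_\mu^n(R)=\min\{\mathbb E\rho(X,Y):X\sim\mu,\ I(X;Y)\le R\}.$$

**Definition 1.** *The minimax redundancy and the minimax $n$-order redundancy of a class $\mathcal F$ are*

$$\Delta_n(\mathcal F)=\inf_{\mathcal C}\sup_{\mu\in\mathcal F}\big[D_\mu(\mathcal C)-D_\mu(R)\big],\qquad \Delta^\circ_n(\mathcal F)=\inf_{\mathcal C}\sup_{\mu\in\mathcal F}\big[D_\mu(\mathcal C)-D^n_\mu(R)\big],$$

*where $\mathcal C$ ranges over codebooks of rate $R$.*

These quantify Definitions 2 and 3 of [12], with every transmitted bit charged to $R$. For a given decoder, nearest-codeword encoding is optimal for every source. Our lower bounds therefore also hold for two-stage schemes of total rate $R$, with any amount of training data.

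Moving each source letter by at most $\eta$ changes $\rho_n$ by an amount that vanishes with $\eta$, uniformly in $n$ and $\mathcal C$. Hence the worst-case quantities below are the same for $\mathcal{AC}(\mathbb X)$ and $\mathcal P(\mathbb X)$.

### 2.3. The Lagrangian Form

For $P,Q\in\mathcal P(\mathbb X)$ and $s\ge0$, define

$$g_{Q,s}(x)=\int e^{-s\rho(x,y)}Q(dy),\qquad W_{Q,s}(dy|x)=\frac{e^{-s\rho(x,y)}Q(dy)}{g_{Q,s}(x)},$$

$$L_P(Q,s)=-P\log g_{Q,s},\qquad L_P(s)=\min_QL_P(Q,s).$$

A minimizer $Q$ is called *$s$-optimal*. We use the following standard facts [21,22]. The minima exist by compactness.

First, $L_P(s)=\min_{r\ge0}\{sD_P(r)+r\}$. If $Q$ is $s$-optimal and $w(dx)=P(dx)/g_{Q,s}(x)$, then

$$\int e^{-s\rho(x,y)}w(dx)\le1\quad(y\in\mathbb X),\qquad\text{with equality on }\operatorname{supp}Q.\tag{1}$$

The associated pair $(X,Y)\sim P\times W_{Q,s}$ has $Y\sim Q$ and $s\mathbb E\rho(X,Y)+I(X;Y)=L_P(s)$.

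Second, suppose that $D_P(R)>0$, and let $-1/s^*$ be a subgradient of the convex function $D_P$ at $R$. We call $s^*$ a *slope parameter* at $R$. Then $s^*\ge R/\bar\rho$, and some $s^*$-optimal $Q$ gives $I(X;Y)=R$ and $\mathbb E\rho(X,Y)=D_P(R)$.

## 3. Connections with the Empirical Distortion-Rate Function

The two rates in this paper are

$$a_n=\frac1n\Big(\frac n{\log n}\Big)^{1-p/d},\qquad b_n=\frac1{\sqrt n\,\log n}.$$

Some statements use the following condition.

**(A)** *Either $p$ is an even integer with $p<d$, or $p<\frac{\sqrt{17}-1}4\,d$.*

The first result is a continuous-alphabet analogue of the type covering lemma.

**Proposition 1.** *Let $\delta_n=a_n$ if (A) holds, and $\delta_n=n^{-2/3}$ otherwise. There is a codebook $\mathcal C$ of rate $R$ such that every $x^n\in\mathbb X^n$, with empirical measure $P$, satisfies*

$$\rho_n(x^n,\mathcal C)\le D_P(R)+C\delta_n.$$

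See Section 8.2 for the proof. The second result compares the empirical, operational and Shannon functions.

**Proposition 2.** *For all $d\ge1$, $p>0$ and $\mu\in\mathcal P(\mathbb X)$,*

$$\mathbb E D_{\hat\mu}(R)-C\frac{\log^2n}n\ \le\ D^n_\mu(R)\ \le\ D_\mu(R)+Cb_n.\tag{2}$$

*Moreover, $\sup_\mu[D_\mu^n(R)-D_\mu(R)]\asymp b_n$.*

See Section 8.3 for the proof. Thus the uniform convergence singled out in [12] always holds in this setting, and its order does not depend on the dimension.

## 4. Minimax Results for the Class of All Densities

### 4.1. Main Results

**Theorem 1.** *For all $d\ge1$, $p>0$ and $R>0$,*

$$\Delta_n(\mathcal{AC}(\mathbb X))\asymp\begin{cases}n^{-p/d}(\log n)^{p/d-1},&d\ge2p,\\[2pt] n^{-1/2}(\log n)^{-1},&d<2p.\end{cases}$$

**Theorem 2.** *Under (A), $\Delta_n^\circ(\mathcal{AC}(\mathbb X))\asymp a_n$ for every $R>0$, and the order of the error term in Proposition 1 is optimal.*

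Both are proved in Section 8.5. For squared error they give the following orders.

| Dimension | $\Delta_n$ | $\Delta_n^\circ$ |
|---|---|---|
| $d=1,2$ | $n^{-1/2}(\log n)^{-1}$ | not determined here |
| $d=3$ | $n^{-1/2}(\log n)^{-1}$ | $n^{-2/3}(\log n)^{-1/3}$ |
| $d\ge4$ | $n^{-2/d}(\log n)^{2/d-1}$ | $n^{-2/d}(\log n)^{2/d-1}$ |

### 4.2. The Extremal Sources

The lower bound $a_n$ comes from sources with $m$ rare atoms at unknown locations, each of probability $1/n$.

**Proposition 3.** *Let $p\le d$, and let $J\ge2$ be an integer, with $J=2$ if $d=1$. Let the integers $m=m_n$ satisfy $m\ge n^{c_0}$ for some $c_0>0$, and*

$$R-\frac{m\log n}n\longrightarrow r_*\in(0,\log J).$$

*For large $n$ there is a class $\mathcal F_n$ of $2^m$ densities, at mutual distance $V=m/n$, whose Yatracos class consists of pairwise disjoint sets and for which*

$$\Delta_n^\circ(\mathcal F_n)\ge c\,m^{1-p/d}/n.$$

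See Section 8.4 for the proof.

**Remark 1.** Informally, the unknown locations cost about $m$ nats. At the spacing $m^{-1/d}$ of the atoms, each nat is worth $m^{-p/d}$ in total distortion. Resolving the rare letters uses about $m\log n$ nats, so the rate constraint limits $m$ to order $n/\log n$. This explains the logarithm in $a_n$.

## 5. Classes with a Given Kolmogorov Entropy

For $\alpha>0$, let $\mathfrak F_\alpha$ be the collection of classes $\mathcal F\subset\mathcal{AC}(\mathbb X)$ with $K_{\mathcal F}(\epsilon)\le\epsilon^{-\alpha}$ for all $\epsilon>0$. The skeleton estimator transmits $K_{\mathcal F}(\epsilon)$ nats and has expected total variation error at most

$$3\epsilon+\sqrt{8(2K_{\mathcal F}(\epsilon)+\log2)/n}\tag{3}$$

by [12] (Equation (45)). Through [12] (Equation (19)), this gives $n$-order redundancy $O(n^{-1/(2+\alpha)})$, uniformly over $\mathfrak F_\alpha$.

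**Theorem 3.** *Let $d\ge2$, $p\le d$ and $\kappa=(1+\alpha p/d)/(1+\alpha)$.*

*(i) For each large $n$, some $\mathcal F_n\in\mathfrak F_\alpha$ has a Yatracos class of pairwise disjoint sets and satisfies $\Delta_n^\circ(\mathcal F_n)\ge cn^{-\kappa}$.*

*(ii) If $p$ is an even integer, then $\Delta_n^\circ(\mathcal F)\le Cn^{-\kappa}(\log n)^{d+1}$ for all $\mathcal F\in\mathfrak F_\alpha$.*

*(iii) If $p$ is an even integer and $d\ge(2+\alpha)p$, the bound in (ii) is achieved by a two-stage scheme of total rate at most $R$ that also identifies the source with expected total variation error $O(n^{-1/(2+\alpha)})$.*

See Section 8.6 for the proof.

**Remark 2.** Theorem 3 of [12] yields $n$-order redundancy $O(n^{-1/2})$ when $\alpha<2$ and the Yatracos class has finite VC dimension. There, the first-stage bits are sent in addition to the rate $R$. If $d>4p$ and $\alpha$ is close to $2$, then $\kappa<1/2$. Part (i) then shows that this overhead is needed. At total rate $R$, no bound $C/\sqrt n$ holds with $C$ depending on the class only through $\alpha$ and the VC dimension.

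## 6. Summary of the Results

For memoryless sources on $[0,1]^d$ under the distortion $|x-y|^p$:

- The worst-case redundancy for a known source has order $b_n$ (Proposition 2).
- The minimax redundancy for an unknown source has order $a_n+b_n$ (Theorem 1).
- Under (A), the minimax $n$-order redundancy has order $a_n$ (Theorem 2).
- For even $p\le d$, the best $n$-order redundancy exponent valid uniformly over $\mathfrak F_\alpha$ is $(1+\alpha p/d)/(1+\alpha)$ (Theorem 3).

## 7. Conclusions

Uniform identification in total variation requires total boundedness [12]. Uniform compression on a cube requires no assumption on the density, and its minimax order is set by the geometry of the alphabet.

We have not determined the leading constants, the order of $\Delta_n^\circ$ outside (A), or the logarithmic factor in Theorem 3. The extremal densities vary with $n$, so the lower bounds concern uniform guarantees. The codes come from random selection and are not claimed to be efficient.

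## 8. Proofs of Results

### 8.1. Auxiliary Lemmas

Put $s_0=R/(4\bar\rho)$ and $\mathcal S=\{s_0+j/n:j=0,1,\dots\}\cap[0,n]$, so that $|\mathcal S|\le n^2$.

For $s\ge s_0$, partition $\mathbb X$ into $T=\lceil s^{1/p}\rceil^d$ cubes of side $h=T^{-1/d}$, called *cells*. Then $T\asymp s^{d/p}$ and $c\le sh^p\le1$. Let $[x]\in\mathbb Z^d$ be the index of the cell containing $x$.

**Lemma 1.** *Let $s\ge s_0$, let $Q$ be $s$-optimal for $P$, and let $w$ and $(X,Y)$ be as in Section 2.3. Then:*

*(a) $w(I)\le C$ for every cell $I$;*

*(b) $Q$ charges at most $C$ times as many cells as $P$;*

*(c) $\mathbb E e^{s\rho(X,Y)/2}\le C$;*

*(d) $H([X])+H([Y])\le C(1+L_P(s))$;*

*(e) $L_P(s)\le R+C_0+sD_P(R)/2$ for a constant $C_0$.*

**Proof.** Taking $y\in I$ in (1) gives (a).

By (a), the cells farther than $Bh$ from $y$ contribute less than $1/2$ to (1), if the constant $B$ is large. So every point of $\operatorname{supp}Q$ lies within $Bh$ of a cell charged by $P$. This proves (b).

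Given $Y=y$, the law of $X$ is $e^{-s\rho(x,y)}w(dx)$. By (a), $\int e^{-s\rho(x,y)/2}w(dx)\le C$, which proves (c).

For an arbitrary pair $(X,Y)$, the difference $Z=[X]-[Y]$ satisfies $|Z|^p\le C(1+s\rho(X,Y))$. For every $\eta>0$,

$$H(Z)\le\eta\,\mathbb E|Z|^p+\log\sum_{z\in\mathbb Z^d}e^{-\eta|z|^p}.$$

Choosing $\eta$ small gives

$$\max\{H([X]),H([Y])\}\le I(X;Y)+H(Z)\le I(X;Y)+C+\tfrac s2\mathbb E\rho(X,Y).$$

This proves (d). For (e), apply it to a pair attaining $D_P(R)$. Then note that $L_P(s)\le H([X])+C$, by taking as output law the law of the center of the cell of $X$. ∎

Define $D(x^n,Q,r)$ as the infimum of $\frac1n\sum_i\int\rho(x_i,y)W_i(dy)$ over laws $W_1,\dots,W_n$ with $\sum_i\mathrm{KL}(W_i\|Q)\le nr$. As a function of $r\ge0$ it is convex, nonincreasing and bounded by $\bar\rho$.

**Lemma 2.** *Let $\pi$ be a probability on a countable subset of $\mathcal P(\mathbb X)$, and let $r\ge0$. There is a codebook $\mathcal C$ of rate $r$ such that*

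$$\rho_n(x^n,\mathcal C)\le D(x^n,Q,r_Q)+\frac Cn,\qquad r_Q=r-\frac{\log(1/\pi(Q))+3\log n}n,$$

*for all $x^n$ and all $Q$ with $r_Q\ge0$. The constant depends only on $d$ and $p$.*

**Proof.** Fix $x^n$, $Q$ and laws $W_i$ with total divergence at most $nr_Q$ and total distortion $nD$. Let $S=\sum_i\rho(x_i,Y_i)$, and let $\mathbb P_t$ have density $e^{-tS}/Z_t$ with respect to $Q^n$.

Under $\mathbb P_t$, the summands of $S$ are independent and lie in $[0,\bar\rho]$. For a large constant $B$ it follows that

$$\mathbb P_t(|S-\mathbb E_tS|\le B)\ge c/\sqrt n.\tag{4}$$

Indeed, if the standard deviation $\sigma$ is at most $B/2$, Chebyshev's inequality applies. Otherwise the normal approximation gives mass at least $cB/\sigma$, with Berry–Esseen error at most $C\bar\rho/\sigma$.

We claim that

$$Q^n(S\le nD+2B)\ge c\,e^{-nr_Q}/\sqrt n.\tag{5}$$

If $\mathbb E_0S\le nD+B$, this follows from (4) at $t=0$. Otherwise choose $t>0$ with $\mathbb E_tS=nD+B$, which is possible because the essential infimum of $S$ is at most $nD$. Jensen's inequality gives $Z_t\ge e^{-nr_Q-tnD}$. Hence the left side of (5) is at least $e^{-nr_Q}\mathbb P_t(nD\le S\le nD+2B)$, and (4) applies again.

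Take a grid of at most $n^C$ points in $\mathbb X$ such that rounding a source letter changes $\rho$ by at most $1/n$. It suffices to treat grid sequences. For each one, choose $Q$ and $(W_i)$ within $1/n$ of $\inf_QD(x^n,Q,r_Q)$.

Draw $\lfloor e^{nr}\rfloor$ independent words from $\sum_Q\pi(Q)Q^n$. By (5), a given grid sequence is missed with probability at most $\exp(-cn^{5/2})$. There are at most $n^{Cn}$ grid sequences, so some codebook serves them all. ∎

The next lemma converts Lagrangian bounds into a fixed-rate bound. It needs no smoothness of the distortion-rate function.

**Lemma 3.** *Given $\pi$ as above and $\delta\in[n^{-1}\log n,R]$, there is a codebook $\mathcal C$ of rate $R-\delta$ with the following property. Let $x^n$ have empirical measure $P$, and let $D\in[0,\bar\rho]$ and $s_1\in\mathcal S$. Suppose that for each $s\in\mathcal S$ with $s\le s_1$, some $Q_s$ satisfies*

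$$\log(1/\pi(Q_s))\le ns\delta,\qquad L_P(Q_s,s)\le R+s(D+\delta).\tag{6}$$

*Suppose also that either $s_1=\max\mathcal S$ or $L_P(Q_{s_1},s_1)\le s_1(D+\delta)$. Then $\rho_n(x^n,\mathcal C)\le D+C\delta$.*

**Proof.** Apply Lemma 2, at rate $R-\delta$, to the law of $\theta Q+(1-\theta)Q'$. Here $Q,Q'\sim\pi$, $\theta$ is uniform on $\{0,1/n,\dots,1\}$, and all three are independent. There is a constant $C_1$ such that any such mixture of $Q_s$ with itself or with $Q_{s+1/n}$ has $r_Q\ge R-C_1s\delta$.

Let $\phi_s$ be the mean distortion of $W_{Q_s,s}$ under $P$, and $r_s$ its mean divergence from $Q_s$. Then $s\phi_s+r_s=L_P(Q_s,s)$. Put $\tilde r_s=r_s+C_1s\delta$.

The conclusion is trivial unless $\delta$ is small. Since $r_{s_0}\le s_0\bar\rho=R/4$, we may therefore assume $\tilde r_{s_0}\le R$.

If $\tilde r_{s_1}\le R$, use $Q_{s_1}$. Either terminal condition gives $\phi_{s_1}\le D+2\delta$.

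Otherwise there are consecutive $s<s'\le s_1$ with $\tilde r_s\le R<\tilde r_{s'}$. Choose $\theta$ with $\theta\tilde r_s+(1-\theta)\tilde r_{s'}=R$. By (6), both $t=s$ and $t=s'$ satisfy $s\phi_t+\tilde r_t\le R+s'(D+C\delta)$. Averaging gives

$$\theta\phi_s+(1-\theta)\phi_{s'}\le\frac{s'}s(D+C\delta)\le D+C\delta.$$

Round $\theta$ up to a multiple of $1/n$. This does not increase the averaged $\tilde r$, and it changes the distortion by at most $\bar\rho/n$. By joint convexity of relative entropy, the mixed channel has mean divergence at most $R-C_1s\delta$ from the mixed output law. Lemma 2 finishes the proof. ∎

We now describe optimal output laws cell by cell. Put $\gamma_0=0$ if $p$ is an even integer, and $\gamma_0=d/(3d+2p)$ otherwise. Then $\gamma_0<1/3$, and (A) is equivalent to $p/d<1-\gamma_0$. Let

$$\psi(m)=m^{\gamma_0}\log^{d+1}(2m).$$

**Lemma 4.** *Fix $\sigma_0,B>0$. For each integer $m\ge1$ there is a set $\mathcal N_m\subset\mathcal P([0,1]^d)$ with $\log|\mathcal N_m|\le C\psi(m)$ and the following property. Let $k(x)=e^{-\sigma|x|^p}$ with $\sigma_0\le\sigma\le1$. Let $w$ be a measure on $\mathbb R^d$ with mass at most $B$ on each unit cube, and let $Q\in\mathcal P([0,1]^d)$ satisfy $k*w=1$ on $\operatorname{supp}Q$. Then some $Q'\in\mathcal N_m$ satisfies*

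$$\int(k*Q)\log\frac{k*Q}{k*Q'}\,dw\le C\frac{\psi(m)}m.$$

This is proved in Appendix A.

**Lemma 5.** *There is a probability $\pi$ on a countable subset of $\mathcal P(\mathbb X)$ with the following property. Let $s\in\mathcal S$, let $Q$ be $s$-optimal for $P$, and let $N$ be the number of cells charged by $Q$. Put $m_I=\lceil nQ(I)\rceil$ for these cells. Then some $Q'$ satisfies*

$$\log\frac1{\pi(Q')}+n\big[L_P(Q',s)-L_P(s)\big]\le C\Gamma,\qquad\Gamma=\log n+N\log\frac{eT}N+\sum_I\psi(m_I).\tag{7}$$

**Proof.** Write $Q=\sum_IQ(I)Q_I$, where $Q_I$ is the conditional law on $I$. Rescale $I$ to the unit cube. By (1) and Lemma 1(a), Lemma 4 applies with $\sigma=sh^p$ and $m=m_I$. Let $Q'_I$ be the resulting measure, scaled back, and set

$$Q'=\sum_Im_IQ_I'\Big/\sum_Im_I.$$

Since $\sum_Im_I\le n+N$, we have $Q'\ge\frac n{n+N}\sum_IQ(I)Q'_I$. The log-sum inequality and the identity $P=g_{Q,s}w$ give

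$$L_P(Q',s)-L_P(s)\le\frac Nn+\sum_IQ(I)\int g_{Q_I,s}\log\frac{g_{Q_I,s}}{g_{Q'_I,s}}\,dw\le\frac{N+C\sum_I\psi(m_I)}n.$$

Define $\pi$ by the following choices. Choose $s\in\mathcal S$, then $N\in\{1,\dots,T\}$, then a set of $N$ cells, each uniformly. In each chosen cell, choose $m_I=m$ with probability $1/(m(m+1))$, and then a uniform element of $\mathcal N_m$. Since $\log T\le C\log n$ and $\binom TN\le(eT/N)^N$, we obtain $\log(1/\pi(Q'))\le C\Gamma$. ∎

The last lemma is the converse of [14], modified to allow a mismatch in total variation.

**Lemma 6.** *Let $V(\mu,\mu')\le\epsilon$. Let $Q'_s$ be $s$-optimal for $\mu'$, and put $\bar Q_s=(1-1/n)Q'_s+U/n$, where $U$ is uniform on $\mathbb X$. For any codebook $\mathcal C$ of rate $R$ and $X^n\sim\mu^n$, with probability at least $1-2/n$,*

$$L_{\hat\mu}(\bar Q_s,s)\le R+s\rho_n(X^n,\mathcal C)+C\frac{(n\epsilon+\log n)\log n}n\qquad\text{for all }s\in\mathcal S.\tag{8}$$

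**Proof.** Mark the letters as good or bad, independently over $i$, so that $\mathbb P(X_i\in\cdot\,,\ i\text{ good})=\mu\wedge\mu'$. Each letter is bad with probability at most $\epsilon$. By Chernoff's bound, there are at most $2n\epsilon+\log n$ bad letters with probability at least $1-1/n$.

Put $\xi_i(y)=e^{-s\rho(X_i,y)}/g_{Q'_s,s}(X_i)$ for good $i$, and $\xi_i(y)=1$ for bad $i$. By (1), $\mathbb E\xi_i(y)\le1+\epsilon$. Thus $\sum_{y^n\in\mathcal C}\prod_i\xi_i(y_i)$ has mean at most $e^{nR+n\epsilon}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$-\sum_{i\text{ good}}\log g_{Q_s',s}(X_i)\le nR+ns\rho_n(X^n,\mathcal C)+n\epsilon+3\log n\qquad(s\in\mathcal S).$$

Now use $g_{\bar Q_s,s}\ge(1-1/n)g_{Q'_s,s}$ at the good letters and $g_{\bar Q_s,s}\ge cn^{-1-d/p}$ at the bad ones. ∎

### 8.2. Proposition 1

**Proof.** We apply Lemma 3 with the prior of Lemma 5 and $\delta=C\delta_n$. Fix $x^n$, and put $D=D_P(R)$.

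Let $s_1$ be the first $s\in\mathcal S$ with $sD\ge2(R+C_0)$, or $\max\mathcal S$ if there is none. In the first case, Lemma 1(e) gives $L_P(s_1)\le s_1D$. In both cases,

$$L_P(s)\le R+sD\le C\qquad(s\le s_1).$$

It therefore suffices to show that $\Gamma/s\le Cn\delta_n$ for these $s$.

By Lemma 1(d), $H([X])$ and $H([Y])$ are bounded by a constant. At most $\sqrt n$ cells have $P$-mass above $n^{-1/2}$. Every other cell charged by $P$ has mass at least $1/n$, and so contributes at least $(\log n)/(2n)$ to $H([X])$. Together with Lemma 1(b), this gives

$$N\le Cn/\log n.\tag{9}$$

Fix $\gamma\in(\gamma_0,1)$, so that $\psi(m)\le Cm^\gamma$. At most $\sqrt{2N}$ cells have $Q(I)>(2N)^{-1/2}$. By the bound on $H([Y])$, the remaining cells have total $Q$-mass at most $C/\log(2N)$. Hölder's inequality on each group gives

$$\sum_Im_I^\gamma\le N+(2N)^{(1-\gamma)/2}n^\gamma+CN^{1-\gamma}\Big(\frac n{\log2N}\Big)^\gamma\le CN^{1-\gamma}\Big(\frac n{\log2N}\Big)^\gamma,$$

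where the last step uses (9). We also have $s\ge cT^{p/d}\ge cN^{p/d}$ and $\log(eT/N)\le C(T/N)^{p/d}$. Hence

$$\frac\Gamma s\le C\Big[\log n+N^{1-p/d}+N^{1-\gamma-p/d}\Big(\frac n{\log2N}\Big)^\gamma\Big].\tag{10}$$

Under (A), take $\gamma<1-p/d$. Both powers of $N$ in (10) are then positive, so (9) bounds the right side by $C(n/\log n)^{1-p/d}=Cna_n$.

If (A) fails, then $p/d>2/3$. Taking $\gamma=1/3$ bounds the right side by $Cn^{1/3}$. ∎

### 8.3. Proposition 2

**Proof.** *Step 1: the left inequality in (2).* Fix a codebook $\mathcal C$ of rate $R$, and apply Lemma 6 with $\mu'=\mu$ and $\epsilon=0$. We claim that on the event (8),

$$D_{\hat\mu}(R)\le\rho_n(X^n,\mathcal C)+C\log^2n/n.$$

We may assume $D_{\hat\mu}(R)>0$. Let $s^*$ be a slope parameter of $\hat\mu$, so that $L_{\hat\mu}(s^*)=R+s^*D_{\hat\mu}(R)$. Lemma 1(e) gives $s^*D_{\hat\mu}(R)\le C$, which proves the claim if $s^*>n$. Otherwise use (8) at a point of $\mathcal S\cap[s^*-1/n,s^*]$, together with the fact that $L_{\hat\mu}$ is $\bar\rho$-Lipschitz. Taking expectations and the infimum over $\mathcal C$ proves the inequality.

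*Step 2: reduction for the right inequality.* By Lemma 2 with a one-point prior, and convexity in the rate, it suffices to find $Q$ with

$$\mathbb E D(X^n,Q,R)\le D_\mu(R)+Cb_n.\tag{11}$$

Now let $s^*$ be a slope parameter of $\mu$, with $s^*=\infty$ if $D_\mu(R)=0$. Put $\tau=\min(s^*,n)$. Choose a $\tau$-optimal $Q$, with $I(X;Y)=R$ if $\tau=s^*$.

Let $\phi_t(x)$ and $v_t(x)$ be the mean and variance of $\rho(x,\cdot)$ under $W_{Q,t}(\cdot|x)$. Let $i_t(x)$ be the divergence of this law from $Q$. Direct calculation gives

$$\partial_t\phi_t=-v_t,\quad\partial_ti_t=tv_t,\quad|\partial_tv_t|\le\bar\rho v_t,\quad0\le i_t\le-\log g_{Q,t}\le t\bar\rho.\tag{12}$$

We have $\mu i_\tau\le R$ and $\mu\phi_\tau\le D_\mu(R)+R/n$. For $\tau=s^*$ this holds by the choice of $Q$. For $\tau=n<s^*$, it holds because no $r>R$ minimizes $nD_\mu(r)+r$, and $n\mu\phi_n\le L_\mu(n)\le nD_\mu(R)+R$.

Also, $D(X^n,Q,R)\le\hat\mu\phi_t$ whenever $\hat\mu i_t\le R$. Put $\Lambda=\log^3n$.

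*Step 3: the case $\tau\le\Lambda$ and $\mu v_\tau\ge n^{-1/8}$.* Here $\tau=s^*\ge4s_0$. By Hoeffding's inequality, outside an event of probability $O(1/n)$,

$$\hat\mu v_\tau\ge\tfrac12n^{-1/8},\qquad|\hat\mu i_\tau-R|\le n^{-2/5}.$$

By (12), $\partial_t\hat\mu i_t\ge cn^{-1/8}$ for $|t-\tau|\le s_0$. So $\hat\mu i_t=R$ for some $t$ with $|t-\tau|\le Cn^{1/8-2/5}$. Integrating $\partial_t\phi_t=-t^{-1}\partial_ti_t$ gives

$$\hat\mu\phi_t\le\hat\mu\phi_\tau+\frac{\hat\mu i_\tau-R}\tau+Cn^{1/8-4/5}.$$

The sum of the first two terms on the right is bounded and has mean $D_\mu(R)$. This proves (11) in this case.

*Step 4: the remaining case.* Let $u$ be the largest $t\le\min(\tau,\Lambda)$ with $\mu i_t\le R-n^{-1/4}$. Then $u\ge s_0$. By Hoeffding's inequality, $\hat\mu i_u\le R$ with probability $1-O(1/n)$. On that event, the largest $t\in[u,\tau]$ with $\hat\mu i_t\le R$ satisfies

$$\hat\mu\phi_t\le\hat\mu\phi_\tau+(\hat\mu i_\tau-R)_+/u.$$

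Since $\mathbb E(\hat\mu i_\tau-R)_+\le(\mu(i_\tau^2)/n)^{1/2}$, it remains to prove

$$\mu(i_\tau^2)^{1/2}\le Cu/\log n.\tag{13}$$

Lemma 1(a) gives $\mu(e^{i_\tau})\le w(\mathbb X)\le Cn^{d/p}$. Hence $\mu(i_\tau^j)\le C\log^jn$ for $j=2,3$. This proves (13) if $u\ge\Lambda-1$.

Assume $u<\Lambda-1$, so that $\mu i_u=R-n^{-1/4}$. There is $s\in[u,\min(u+1,\tau)]$ with $\mu v_s\le n^{-1/8}$. Indeed, if $\tau\le u+1$, we can take $s=\tau$ because Step 3 does not apply. Otherwise we use $\int_u^{u+1}t\,\mu v_t\,dt\le n^{-1/4}$. By (12),

$$R/2\le\mu i_s\le s^2e^{s\bar\rho}\mu v_s,$$

and so $c\log n\le s\le\Lambda$.

Define the radius $\varrho$ by $s\varrho^p=(\log n)/32$. For each $x$,

$$Q(dy)=e^{-i_s(x)}e^{s(\rho(x,y)-\phi_s(x))}W_{Q,s}(dy|x).$$

Split the ball $B(x,\varrho)$ according to whether $s(\rho(x,y)-\phi_s(x))$ exceeds $1$. Chebyshev's inequality gives

$$Q(B(x,\varrho))\le e^{-i_s(x)}\big[e+n^{1/32}s^2v_s(x)\big].\tag{14}$$

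Let $(X,Y)\sim\mu\times W_{Q,\tau}$. Outside an event of probability $O(n^{-c})$, we have both $n^{1/32}s^2v_s(X)\le1$ and $|X-Y|\le\varrho/2$. The first follows from Markov's inequality, and the second from Lemma 1(c) and $\tau\ge s$.

Partition $\mathbb X$ into $M\le C(s/\log n)^{d/p}$ sets of diameter at most $\varrho/2$. Let $q(Y)$ be the $Q$-mass of the set containing $Y$, so that $\mathbb E[1/q(Y)]\le M$. Outside the exceptional event, (14) gives $i_s(X)\le2+\log(1/q(Y))$. On that event we use $i_s\le\bar\rho\Lambda$. Therefore

$$\mu(i_s^2)\le C\log^2(2M)+o(1)\le C(s/\log n)^2.$$

Finally, $0\le i_\tau-i_s\le i_\tau$ and $\mu(i_\tau-i_s)\le n^{-1/4}$. The Cauchy–Schwarz inequality gives

$$\mu\big((i_\tau-i_s)^2\big)\le n^{-1/8}\mu(i_\tau^3)^{1/2}=o(1).$$

Since $c\log n\le s\le u+1$, this proves (13), and hence (2).

*Step 5: sharpness.* Choose $\mu$ with finite support, not uniform on that support, and with entropy $H(\mu)=R$. Then $D_\mu(R)=0$. The variable $\log\mu(\{X\})$ has positive variance. By the central limit theorem, $H(\hat\mu)\ge R+n^{-1/2}$ with probability bounded away from zero.

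On that event, every pair with $X\sim\hat\mu$ and $I(X;Y)\le R$ has $H(X|Y)\ge n^{-1/2}$. By Fano's inequality, the support point nearest to $Y$ differs from $X$ with probability at least $cb_n$. Each such error costs a fixed positive distortion. Thus $\mathbb ED_{\hat\mu}(R)\ge cb_n$, and Step 1 gives $D_\mu^n(R)\ge cb_n$. ∎

### 8.4. Proposition 3

**Proof.** *Step 1: a symmetric source.* Let $\mu_*$ be uniform on the vertices of a fixed regular $J$-gon in $\mathbb X$, meaning two points if $J=2$. Write $D_*=D_{\mu_*}$. This function is positive and locally Lipschitz on $(0,\log J)$. Put

$$\ell(N)=N\log n-(n-N)\log(1-m/n),\qquad r_0=\frac{nR-\ell(m)}{n-m}.$$

Then $r_0\to r_*$. A slope parameter $s$ of $\mu_*$ at $r_0$ stays between two positive constants. Let $L_*=L_{\mu_*}(s)=r_0+sD_*(r_0)$.

Optimal channels and output laws can be projected onto the convex hull of the polygon and averaged over its symmetries. This has two consequences.

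First, some $s$-optimal $Q$ has $g_{Q,s}=e^{-L_*}$ at every vertex $v$. By (1) and projection onto $\mathbb X$,

$$\frac{e^{L_*}}J\sum_ve^{-s|v-y|^p}\le1\qquad(y\in\mathbb R^d).\tag{15}$$

Second, at each rate some optimal channel has the same distortion, and the same divergence from its output law, at every vertex. Let $n'\in[n/2,n]$ and let $r$ be near $r_*$. By Lemma 2, one codebook of rate $r$ then covers all vertex sequences of length $n'$ with total distortion at most

$$n'D_*(r)+C\log n.\tag{16}$$

*Step 2: the class.* Choose a constant $A$ such that $\sum_{z\in A\mathbb Z^d}e^{-s|z-y|^p}\le e^{1/10}$ for all $y$. Put $h=m^{-1/d}/(6A)$. Choose $2m$ distinct points

$$z_{j,b}\in Ah\mathbb Z^d\cap[1/2,1]^d,\qquad1\le j\le m,\quad b\in\{0,1\},$$

and call them *rare*. Call the points $hv$ *common*.

For $\theta\in\{0,1\}^m$, let $\mu_\theta$ give mass $1/n$ to each $z_{j,\theta_j}$ and spread the remaining mass equally over the common points.

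*Step 3: a code that knows $\theta$.* The number $N$ of rare letters satisfies $|N-m|\le\sqrt m\log n$, except with probability at most $2e^{-(\log n)^2/3}$.

Given $N$, each pattern of positions and values of the rare letters has probability $e^{-\ell(N)}$. So there are at most $e^{\ell(N)}$ patterns. Allot $e^{nR}/(n+1)$ codewords to each $N$ in the above range, and reproduce the rare letters exactly. The common letters can then be coded at rate

$$\frac{nR-\ell(N)-\log(n+1)}{n-N}=r_0+O\Big(\frac{\sqrt m\log^2n}n\Big).$$

By (16), scaled by $h$,

$$nD^n_{\mu_\theta}(R)\le h^p\big[(n-m)D_*(r_0)+C\sqrt m\log^2n\big]+o(1).\tag{17}$$

*Step 4: a code that does not know $\theta$.* Let $\theta$ be uniform, and let $Y^n$ be the word nearest to $X^n$ in a codebook $\mathcal C$ of rate $R$. The sample reveals $\theta_j$ if the $j$th pair occurs, and otherwise leaves it uniform. So $I(\theta;X^n)\ge(1-e^{-1})m\log2\ge0.4m$, and

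$$H(X^n)\ge(n-m)\log J+\ell(m)+0.4m.\tag{18}$$

Give weight $\omega=e^{L_*}/J$ to each common point and $\omega=e^{-1/10}$ to each rare point. Every $y$ is at distance at least $1/5$ from one of the two groups. By (15), the choice of $A$, and $m\ge n^{c_0}$,

$$\sum_x\omega(x)e^{-s\rho(x,y)/h^p}\le1+(2m+e^{L_*})e^{-s(5h)^{-p}}\le1+1/n.$$

Gibbs' inequality therefore gives

$$H(X^n)-nR\le\sum_iH(X_i|Y_i)\le\frac{sn}{h^p}\mathbb E_\theta D_{\mu_\theta}(\mathcal C)+(n-m)(\log J-L_*)+\frac m{10}+1.$$

Combining this with (18) and the definitions of $r_0$ and $L_*$ yields

$$n\,\mathbb E_\theta D_{\mu_\theta}(\mathcal C)\ge h^p\Big[(n-m)D_*(r_0)+\frac m{4s}\Big].\tag{19}$$

We have $\sqrt m\log^2n=o(m)$ and $h^pm\asymp m^{1-p/d}\ge1$. Subtracting (17) from (19) proves the lower bound for the class $\{\mu_\theta\}$.

*Step 5: densities.* Replace each atom by the uniform law on a nearby small cube in $\mathbb X$. Use the same cubes for the common atoms of all sources. For the rare atoms, use cubes that are disjoint from these and from each other, also across different $\theta$. If the cubes are close enough to the atoms, all distortions change by at most $n^{-2}$.

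The resulting densities $f_\theta$ are at mutual distance $m/n$. For $\theta'\ne\theta$, the set $\{f_\theta>f_{\theta'}\}$ is the union of the rare cubes of $\theta$. These sets are pairwise disjoint. ∎

### 8.5. Theorems 1 and 2

**Proof.** Propositions 1 and 2 give

$$\Delta_n^\circ\le C\delta_n+C\log^2n/n\le C\delta_n,\qquad\Delta_n\le C(\delta_n+b_n)\le C(a_n+b_n).$$

For $p\le d$, apply Proposition 3 with $J=2$, $r_*=\frac12\min(R,\log2)$ and $m=\lfloor(R-r_*)n/\log n\rfloor$. This gives $\Delta_n\ge\Delta_n^\circ\ge ca_n$. For all $p$, Proposition 2 gives $\Delta_n\ge cb_n$.

Since $b_n\le a_n$ when $d\ge2p$, and $a_n=o(b_n)$ when $d<2p$, the stated orders follow.

Finally, suppose that a codebook of rate $R$ satisfies $\rho_n(x^n,\mathcal C)\le D_P(R)+\eta$ for all $x^n$. Then (2) gives $\Delta_n^\circ\le\eta+C\log^2n/n$. Under (A), this forces $\eta\ge ca_n$. ∎

### 8.6. Theorem 3

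**Proof.** For (i), apply Proposition 3 with $J>e^R$, $r_*=R$ and $m=\lfloor n^{\alpha/(1+\alpha)}\rfloor$. The class has entropy zero for $\epsilon>m/n$. For $\epsilon\le m/n$, its entropy is $m\log2\le(n/m)^\alpha\le\epsilon^{-\alpha}$. So it belongs to $\mathfrak F_\alpha$, and $m^{1-p/d}/n\asymp n^{-\kappa}$.

For (ii), put $m=n^{\alpha/(1+\alpha)}$ and $\epsilon=m/n$. Take an $\epsilon$-cover of $\mathcal F$ with at most $e^m$ centers. Let $\pi$ be the average of two priors. The first is that of Lemma 5. The second is uniform on the measures $\bar Q_s$ of Lemma 6, for all centers $\mu'$ and all $s\in\mathcal S$. Let $\mathcal C$ be the codebook of Lemma 3 for this prior and

$$\delta=C\,m^{1-p/d}(\log n)^{d+1}/n.$$

Fix $\mu\in\mathcal F$ and any competing codebook $\mathcal C'$ of rate $R$. Put $D=\rho_n(X^n,\mathcal C')$. Apply Lemma 6 twice: with $\mu'=\mu$ and zero mismatch, and with a center within $\epsilon$ of $\mu$. Both conclusions hold with probability at least $1-4/n$. On that event we verify (6) for every $s\in\mathcal S$.

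- If $s\le m^{p/d}$, use Lemma 5 with $P=\hat\mu$. The first application gives $L_{\hat\mu}(s)\le R+sD+C\log^2n/n$. Since $p$ is even, $\Gamma\le CT\log^{d+1}n\le Cs\,m^{1-p/d}\log^{d+1}n$.
- If $s>m^{p/d}$, use $\bar Q_s$ from the second application. Both $\log(1/\pi(\bar Q_s))$ and $n$ times the error in (8) are at most $Cm\log^2n\le Cs\,m^{1-p/d}\log^2n$.

Lemma 3, with $s_1=\max\mathcal S$, gives $\rho_n(X^n,\mathcal C)\le D+C\delta$ on this event. Taking expectations and the infimum over $\mathcal C'$ proves (ii).

For (iii), recall that $\mathcal C$ has rate $R-\delta$. The skeleton estimator at radius $n^{-1/(2+\alpha)}$ needs rate at most $n^{-2/(2+\alpha)}$, and by (3) it has the stated error. The condition $d\ge(2+\alpha)p$ is equivalent to $\kappa\le2/(2+\alpha)$, so this rate is at most $\delta$. Send the skeleton index in the first stage, and use $\mathcal C$ in the second. ∎

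## Appendix A. Proof of Lemma 4

We first construct $Q''$, supported on at most $N$ points of $\operatorname{supp}Q$, such that

$$|k*(Q-Q'')(x)|\le C\eta\,e^{-\frac34\sigma|x|^p}\qquad(x\in\mathbb R^d).\tag{A1}$$

Here $N$ and $\eta$ do not depend on $Q$, $w$ or $\sigma$, and they satisfy

$$m\eta^2+N\log(2mN)\le C\psi(m).\tag{A2}$$

*Even $p$.* Write $k(x-y)=k(x)e^{-z}$, where $z=\sigma(|x-y|^p-|x|^p)$. For $y\in[0,1]^d$ we have $|z|\le C(1+|x|)^{p-1}$. The Taylor polynomial of degree $j$ of $e^{-z}$ is a polynomial of degree at most $pj$ in $y$. Its error is at most

$$\frac{|z|^{j+1}e^{|z|}}{(j+1)!}\le2^{-j}e^{3|z|}.$$

By Carathéodory's theorem, some $Q''$ on $N\le Cj^d$ points of $\operatorname{supp}Q$ matches the moments of $Q$ up to degree $pj$. This gives (A1) with $\eta=2^{-j}$. Taking $j=\lceil\log_2(2m)\rceil$ gives (A2).

*Other $p$.* Put $\varepsilon=m^{-(d+p)/(3d+2p)}$. Starting from the unit cube, subdivide a dyadic cube $I$ of side $\ell_I$ whenever $Q(I)\ell_I^p>\varepsilon$. At level $i$, at most $\min(2^{id},2^{-ip}/\varepsilon)$ cubes are subdivided. The final partition therefore has at most $C\varepsilon^{-d/(d+p)}=Cm^{\gamma_0}$ cubes, on at most $C\log(2m)$ levels.

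Put $j=\lceil p\rceil+d+1$. On each final cube, match the moments of $Q|_I$ of degree below $j$ using a bounded number of points of $\bar I\cap\operatorname{supp}Q$. This defines $Q''$, with $N\le Cm^{\gamma_0}$. Let $\nu_I$ be the difference between $Q|_I$ and its replacement.

We have $|k(v)-1|\le|v|^p$, and the derivatives of $k$ of order $j$ are bounded by $C|v|^{p-j}e^{-0.9\sigma|v|^p}$. Use the first bound when $\operatorname{dist}(x,I)\le\ell_I$, and Taylor's formula otherwise. In both cases,

$$|k*\nu_I(x)|\le C\varepsilon\Big(1+\frac{\operatorname{dist}(x,I)}{\ell_I}\Big)^{-d-1}e^{-\frac34\sigma|x|^p}.$$

The middle factor has bounded sum over the cubes of any one level. So (A1) holds with $\eta=\varepsilon\log(2m)$. Since $m\varepsilon^2=m^{\gamma_0}$, (A2) holds as well.

*The loss from $Q''$.* For $a,b>0$ we have $a\log(a/b)\le(a-b)+(a-b)^2/b$. Take $a=k*Q$ and $b=k*Q''$. The linear term has $w$-integral

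$$\int(k*w)\,d(Q-Q'')=0,$$

because both measures are supported where $k*w=1$. Also $k*Q''(x)\ge ce^{-\frac54\sigma|x|^p}$. By (A1),

$$\int(k*Q)\log\frac{k*Q}{k*Q''}\,dw\le C\eta^2\int e^{-\sigma|x|^p/4}\,w(dx)\le C\eta^2.\tag{A3}$$

*Rounding.* Move the atoms of $Q''$ to a grid of mesh at most $m^{-1/\min(p,1)}$. Round their weights up to multiples of $1/(mN)$ and renormalize. Call the result $Q'$, and let $\mathcal N_m$ be the set of all possible results. Then $\log|\mathcal N_m|\le CN\log(2mN)$, and

$$\log\frac{k*Q''(x)}{k*Q'(x)}\le\frac{C(1+|x|)^p}m.$$

The integral of the right side against $(k*Q)\,dw$ is at most $C/m$. Adding (A3) and using (A2) proves the lemma. ∎
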